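\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\T}{\mathcal T}
\newcommand{\Ex}{\mathbb E}

\title{Persistent Folds in the Layer Dynamics of Wide Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a deep linear net, the Gram matrices of adjacent layers grow at the same rate. Basu, Mukherjee and Vasudevan conjectured that training restores this symmetry in the upper layers of a ReLU net, and later work showed that nets of nearly minimal norm do look linear in most layers. We show that the symmetry can remain broken for ever, at a prescribed set of layers, however wide the net is. On \emph{every} regression dataset with at least three distinct inputs and non-constant labels, the square loss with small weight decay has at least $1.4^L$ separate spurious valleys at large depth $L$. Their barriers do not shrink with width or depth. Every net in these valleys nearly interpolates the data and oscillates exponentially often. We then show that the conjectured matching of growth rates also fails for bias-free classifiers trained by plain gradient flow, and replace it by a sharp inequality between total imbalance and margin.
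\end{abstract}

\section{Introduction}

Much of the theory of deep learning dynamics comes from linear neural nets (LNNs), and much of that theory rests on one identity. Under gradient flow, the \emph{imbalance}
\[
\Delta_l=W_{l+1}^TW_{l+1}-W_lW_l^T
\]
of an LNN is constant in time \cite{arora,du}. With weight decay it vanishes at every stationary point. In a ReLU net the diagonal of $\Delta_l$ is conserved \cite{du}, but the other entries in general are not.

Basu, Mukherjee and Vasudevan \cite{basu} attributed this to the coupling of samples with different activation patterns. Their Conjecture~4 states that, for a bias-free ReLU classifier, the growth rates of the two Gram matrices come to agree in the upper layers as training proceeds. The question behind it is whether training drives a deep ReLU net to behave like an LNN away from its first layers.

The evidence since then has been favourable. Timor, Vardi and Shamir \cite{timor} proved a low-rank bias for very deep nets of minimal norm. Jacot \cite{jacot} proved that a net of Jacobian rank $k$ and squared norm $kL+O(1)$ is close, in most layers, to a balanced chain of partial isometries, and observed the same structure at local minima of several ranks. Bantzis, Simon and Jacot \cite{bantzis} showed that the optimal direction of escape from the origin is nearly linear in its upper layers. These theorems assume some form of near-optimality, and leave open whether descent can be stopped elsewhere.

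Work on loss surfaces suggests that width should prevent this. Without regularisation, sufficiently wide nets have no spurious valleys \cite{venturi,nguyen}. With weight decay the same holds for two-layer nets \cite{haeffele,kim}, although gradient flow may still stop at a non-optimal stationary point \cite{boursier,vardi}. For deep nets, Jacot et al.\ \cite{jacot22} reformulated the regularised loss so that it is independent of the width beyond $n(n+1)$, where $n$ is the sample size. Depth is known to create minima of the wrong rank, the origin being the simplest. The valleys found here are of a different kind, and their number is exponential in the depth for a fixed dataset.

We prove three results.
\begin{itemize}
\item On every dataset as in the abstract, and at every width above $n$, the weight-decay loss has exponentially many valleys. They are indexed by the set of layers at which $\Delta_l$ is large (Theorem~\ref{thm:main}).
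\item For bias-free classifiers, the growth rates need not come to agree, even on orthogonally separable data (Theorem~\ref{thm:class}).
\item What survives of the conjecture is a bound on the total squared imbalance by the logarithm of the inverse margin, and this bound is sharp (Theorem~\ref{thm:budget}).
\end{itemize}
The mechanism is a layer that folds the data. A fold wastes norm, but it cannot be removed, or moved to the next layer, without first wasting more.

Some ingredients are borrowed. Iterated folds and orbits of period three appear in depth separation results \cite{telgarsky,chatz}. Piantadosi \cite{piantadosi} used chaotic maps to fit arbitrary data. Minimising under constraints and then proving them inactive is a standard variational device, used for example by Mather \cite{mather}.

Section~\ref{sec:lnn} proves three lemmas on linear nets with gates. Section~\ref{sec:wd} applies them to ReLU nets with weight decay, and Section~\ref{sec:class} to bias-free classifiers. Section~\ref{sec:concl} concludes.

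\section{Linear Neural Networks with Gates}\label{sec:lnn}

We write $|\cdot|$, $|\cdot|_F$ and $|\cdot|_2$ for the Euclidean, Frobenius and operator norms, and $\hat x=x/|x|$. A \emph{unit matrix} is a matrix of Frobenius norm one. A \emph{gate} is a diagonal matrix with entries in $[0,1]$. For the ReLU $\sigma$ and any vectors $z,z'$, there is a gate $D$ with
\begin{equation}\label{eq:gate}
\sigma(z)-\sigma(z')=D(z-z').
\end{equation}
So the difference between two inputs travels through a ReLU net as through an LNN with gates. This linearisation is exact.

Limits and $o(1)$ terms refer to an arbitrary sequence of instances, in which dimensions and depths may vary. Matrix errors are measured in Frobenius norm. Gates and unit matrices never lengthen a vector, and we call a passage through them \emph{lossless} if the vector keeps a fraction $1-o(1)$ of its length.

\begin{lemma}\label{lem:lossless}
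Let two vectors pass losslessly through the same unit matrices, at least one in number, alternating with gates which may differ for the two vectors. Then each gate changes the direction of its vector by $o(1)$. Each matrix equals $\hat y\hat x^T+o(1)$, where $x$ and $y$ are either vector before and after it. The cosine between the two vectors is $\pm1+o(1)$ at every position, with the same sign throughout.
\end{lemma}

\begin{proof}
For a gate, $x\cdot Dx\ge|Dx|^2$, so $\cos(x,Dx)\ge|Dx|/|x|$. For a unit matrix $M$ and $y=Mx$, we have $|M-\hat y\hat x^T|_F^2=2-2|y|/|x|$. Applying this to both vectors gives
$\cos(x,x')\cos(y,y')=\langle\hat y\hat x^T,\hat y'\hat x'^T\rangle\to1$.
\end{proof}

\begin{lemma}\label{lem:straight}
Let $M$ be a unit matrix and $S=|Mx|+|Mx'|$. If $x\cdot x'\ge0$, then $S\le|x+x'|$. If $\cos(x,x')\ge\frac12$, then also $|M(x+x')|^2\ge3S^2-2|x+x'|^2$.
\end{lemma}

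\begin{proof}
Take unit vectors $p,p'$ along $Mx,Mx'$, and let $t=1-p\cdot p'\ge0$. Since $S=\langle M,px^T+p'x'^T\rangle$,
\[
S^2\le|x+x'|^2-2t\,x\cdot x'.
\]
For the second claim, combine this with $|M(x+x')|^2=S^2-2t|Mx||Mx'|\ge S^2-4t\,x\cdot x'$.
\end{proof}

Now let $U,V$ be unit matrices, let $D,D'$ be gates, and let $y=VDUx$ and $y'=VD'Ux'$ be non-zero. Define the \emph{gains} and the \emph{twist} by
\[
G=\frac{|y|}{|x|},\qquad G'=\frac{|y'|}{|x'|},\qquad \kappa=\cos(x,x')\cos(y,y').
\]
We say that the layer between $U$ and $V$ \emph{folds} the pair if $\kappa\le-\frac12$. The next lemma gives the price of a fold, whatever the width.

\begin{lemma}\label{lem:fold}
(a) If $\kappa\le-\frac12$, then $G+G'\le1$.

(b) Suppose that $\kappa\to-1$ and $G+G'\to1$. Put $p=U\hat x$ and $q=V^T\hat y$. Then $|p|,|q|\to1$, and
\[
U=p\hat x^T+o(1),\quad V=\hat yq^T+o(1),\quad \sum_j(p_jq_j)_+=G+o(1),\quad p\cdot q=G-G'+o(1).
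\]
In particular, $|V^TV-UU^T|_2=2\sqrt{GG'}+o(1)$.
\end{lemma}

\begin{proof}
(a) Let $Z=\hat y\hat x^T$ and $Z'=\hat y'\hat x'^T$. Then $|Z+Z'|_F^2=2+2\kappa\le1$. By convexity, $|tZ+t'Z'|_F\le1$ for all $t,t'\in[0,1]$. With $u_j$ the rows of $U$ and $v_j$ the columns of $V$,
\[
G+G'=\sum_jv_j^T(D_{jj}Z+D'_{jj}Z')u_j\le\sum_j|v_j||u_j|\le1.
\]

(b) We have $v_j^TZu_j=p_jq_j$ and $Z'=-Z+o(1)$. Hence $G\le\sum_j(p_jq_j)_+$ and $G'\le\sum_j(p_jq_j)_-+o(1)$. The two sums add up to at most $|p||q|\le1$, so all these inequalities are asymptotically tight. Next, $|U-p\hat x^T|_F^2=1-|p|^2$, and similarly for $V$. Finally, $|\hat q\hat q^T-\hat p\hat p^T|_2^2=1-(\hat p\cdot\hat q)^2=4GG'+o(1)$.
\end{proof}

\section{Linearisation of Neural Networks with Weight Decay}\label{sec:wd}

Consider the net $a_0=x$, $z_l=W_la_{l-1}+b_l$, $a_l=\sigma(z_l)$, with scalar output $f(x)=z_L$ and parameters $\theta$. Its \emph{relative imbalance} at layer $l$ is
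\[
\delta_l=|\Delta_l|_2/\rho^2,\qquad \rho^2=\frac1L\sum_l|W_l|_F^2 .
\]
The loss, with unpenalised biases, is
\[
J(\theta)=\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\sum_{l=1}^L|W_l|_F^2 .
\]

A \emph{trap of height $\beta$} for a continuous function $J$ is a set that is relatively open and closed in some sublevel set $\{J\le J_0\}$ and contains a point with $J\le J_0-\beta$. A path from that point must climb by more than $\beta$ to leave the trap. No path along which $J$ is non-increasing can leave it. In particular, gradient flow stays in the trap for ever from a non-empty open set of initialisations.

\begin{theorem}\label{thm:main}
Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct, with $n\ge3$, and let the labels $y_i\in\mathbb R$ not all be equal. There is $c>0$ such that, for every $\varepsilon>0$, there are $\beta,\lambda_0>0$ and $K_0\in\mathbb N$ with the following property.

Let $0<\lambda\le\lambda_0$, let all hidden widths be at least $n+1$, and let $K\in K_0+3\mathbb N$. Let $F$ be any set of $K$ layers in $[4,L-2]$ at mutual distance at least $3$. Then $J$ has a trap $\T_F$ of height $\lambda\beta$, which contains a local minimiser. Every net in $\T_F$ satisfies:
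\begin{enumerate}
\item[(i)] $\sum_i(f(x_i)-y_i)^2\le\varepsilon\lambda$;
\item[(ii)] $\delta_l\ge c$ for $l\in F$, and $\delta_l\le\varepsilon$ for every other $l\ge2$;
\item[(iii)] $c\,3^K\le\prod_l|W_l|_F\le3^K/c$;
\item[(iv)] along the segment between two fixed training inputs, $f$ crosses the middle half of $[y_{\min},y_{\max}]$ at least $e^{cK}$ times.
\end{enumerate}
The constants do not depend on the widths, the depth or $F$.
\end{theorem}

\begin{proof}
Below, $c$ and $C$ are positive constants that depend only on the data.

\medskip\noindent\emph{Step 1: a scalar model.}
After replacing $y$ by $-y$ if necessary, at least two labels exceed $y_{\min}$. Choose three samples, the \emph{anchors}, with labels
\[
y_{\max}=y_{\min}+Y,\qquad y_{\min},\qquad y_{\min}+Y'\qquad(0<Y'\le Y).
\]
List their inputs in this cyclic order as $o_k$, with $o_{k+3}=o_k$. Shift the index so that their triangle has its largest angle at $o_1$; if they are collinear, $o_1$ is the middle one. Fix $K$ modulo $3$ so that $o_K$ has label $y_{\min}$.

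For positive $r=(r_0,\dots,r_{K-1})$, and $r_K=Y/Y'-1$, define
\begin{gather*}
E(r_0)=\min\{|w|:\ w\cdot(o_1-o_0)\ge1,\ \ w\cdot(o_2-o_1)\ge r_0\},\\
\mu_k=1+r_k+\frac1{r_{k-1}},\qquad \Pi(r)=Y'E(r_0)\prod_{k=1}^K\mu_k .
\end{gather*}
The function $E$ is finite and continuous, and $E(r_0)\ge c\max(1,r_0)$. For $k<K$, let $\nu_k\ge1$ be the ratio of the arithmetic to the geometric mean of $1$, $r_k$ and $1/r_{k-1}$. Then
\[
\Pi(r)=Y'3^{K-1}\cdot E(r_0)r_0^{-1/3}\cdot r_{K-1}^{1/3}\mu_K\cdot\prod_{k<K}\nu_k\ \ge\ c\,3^K\prod_{k<K}\nu_k ,
\]
whereas $\Pi(1,\dots,1)\le C3^K$. So $\Pi$ attains its minimum $\Pi_*$, and
\begin{equation}\label{eq:ratios}
c\,3^K\le\Pi_*\le C3^K,\qquad \Pi(r)\le2\Pi_*\ \Longrightarrow\ r_0,\dots,r_{K-1}\in[1/C,C].
\end{equation}
At a minimiser, the vector $w$ that defines $E(r_0)$ meets both constraints with equality. Indeed, call the two inner products $t$ and $t'$. Replacing $r_0$ by $t'/t$ makes $E(r_0)\mu_1$ at most $|w|\big((1+r_1)/t+1/t'\big)$, which is a strict decrease if $t>1$ or $t'>r_0$.

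Place $o_k,o_{k+1},o_{k+2}$ at the points $0,1,1+r_k$ of the interval $H_k=[0,1+r_k]$. The fold
\[
T_k(t)=(1+r_k)\,\sigma(1-t)+\sigma(t-1)/r_{k-1}
\]
sends each anchor of $H_{k-1}$ to the same anchor of $H_k$. It maps the left gap $[0,1]$ affinely onto $H_k$, and the right gap affinely onto the left gap of $H_k$. If $r$ is bounded as in \eqref{eq:ratios} and $k+N\le K$, then
\begin{equation}\label{eq:mix}
T_{k+N}\circ\dots\circ T_{k+1}\ \text{maps every subinterval of $H_k$ of length $Ce^{-cN}$ onto $H_{k+N}$.}
\end{equation}
To see this, tile $H_k$ by cells that the first $j$ folds map affinely onto a gap. When $j$ increases by one, a cell over the left gap splits into two cells of comparable length, and a cell over the right gap becomes a cell over the left gap. So the cells shrink geometrically. Each cell for $j=N-2$ contains a cell for $j=N-1$ over the left gap, and that cell is mapped onto $H_{k+N}$.

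\medskip\noindent\emph{Step 2: a lower bound for nets of any width.}
Write $F=\{l_1<\dots<l_K\}$ and $l_0=0$. Let $\mathbf e$ be the vector of residuals, and let $P=\prod_l|W_l|_F$. Rescale $a_l$ and $z_l$ by $\prod_{j>l}|W_j|_F$, and call the results $\bar a_l$ and $\bar z_l$. The rescaled net has input $Px$, unit matrices $M_l=W_l/|W_l|_F$ and output $f(x)$.

\emph{Chord $k$} is the difference $\bar a_l[k]=\bar a_l(o_{k+1})-\bar a_l(o_k)$, and likewise $\bar z_l[k]$. Three consecutive chords sum to zero. By \eqref{eq:gate}, chords travel through gates and unit matrices. We impose three conditions:
\begin{itemize}
\item[(C1)] $\cos(\bar a_{l_k+1}[k],\bar a_{l_k+1}[k+1])\ge\frac12$ for $0\le k<K$;
\item[(C2)] layer $l_k$ folds chords $k-1$ and $k$, for $1\le k\le K$;
\item[(C3)] $\omega:=2|\mathbf e|/Y'\le\frac12$.
\end{itemize}
By (C3), chords $K-1$ and $K$ are non-zero at the output, hence in every layer. By (C1) for $k=K-1$, the third chord is non-zero up to $\bar a_{l_{K-1}+1}$. So all the cosines are defined, and the conditions describe a closed set of parameters.

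For $0\le k<K$ put
\[
g_k=|\bar z_{l_k+2}[k]|,\qquad g_k'=|\bar z_{l_k+2}[k+1]|,\qquad r_k=g_k'/g_k .
\]
There is one exception: if the triangle is not acute, we measure $g_0$ and $g_0'$ at $\bar z_1$. Put also $g_K=(1-\omega)Y'$ and $g_K'=r_Kg_K$.

At $\bar a_{l_k-1}$, chords $k-1$ and $k$ have lengths at most $g_{k-1}$ and $g_{k-1}'$. At $\bar z_{l_k+1}$, they have lengths at least $g_k+g_k'$ and $g_k$. This follows from (C1) and Lemma~\ref{lem:straight} when $k<K$, and from their lengths at the output when $k=K$. So their gains $G_k,G_k'$ across the fold satisfy
\begin{equation}\label{eq:gains}
G_k\ge\frac{g_k+g_k'}{g_{k-1}},\qquad G_k'\ge\frac{g_k}{g_{k-1}'},\qquad \frac{\mu_kg_k}{g_{k-1}}\le G_k+G_k'\le1,
\end{equation}
where the last inequality is Lemma~\ref{lem:fold}(a).

We claim that $P\ge g_0E(r_0)$. Let $\xi_k=o_{k+1}-o_k$. If the triangle is not acute, then $\xi_0\cdot\xi_1\ge0$, and Lemma~\ref{lem:straight} gives $tg_0+t'g_0'\le P|t\xi_0+t'\xi_1|$ for all $t,t'\ge0$. By the minimax theorem, some $w$ with $|w|\le P$ has $w\cdot\xi_0\ge g_0$ and $w\cdot\xi_1\ge g_0'$, which proves the claim.

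If the triangle is acute, the projection onto its plane equals $\sum_{k=0}^2c_k\xi_k\xi_k^T$. Here $c_k>0$ is the cotangent of the angle opposite $\xi_k$, divided by twice the area. Using the vector $w$ in this plane with $w\cdot\xi_0=g_0$ and $w\cdot\xi_1=g_0'$, and then (C1) and Lemma~\ref{lem:straight}, we get
\begin{equation}\label{eq:acute}
g_0^2E(r_0)^2\le c_0g_0^2+c_1g_0'^2+c_2(g_0+g_0')^2\le\sum_{k=0}^2c_k|\bar z_1[k]|^2\le P^2 .
\end{equation}

In both cases, the claim and \eqref{eq:gains} give
\begin{equation}\label{eq:chain}
P\ \ge\ g_0E(r_0)\ \ge\ (1-\omega)\Pi(r)\ \ge\ (1-\omega)\Pi_* .
\end{equation}
Let $X=\log\frac{P}{(1-\omega)\Pi_*}\ge0$ and $s=\Pi_*^{1/L}$. For large $K$ we have $1\le s\le2$. We use the elementary inequality
\begin{equation}\label{eq:elem}
t^2\ge s^2+2s^2\log(t/s)+(t-s)^2\qquad(s,t>0)
\end{equation}
with $t=|W_l|_F$. Since $-2s^2\log(1-\omega)\le C|\mathbf e|\le|\mathbf e|^2/(2\lambda)+C\lambda$, summing over $l$ yields
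\begin{equation}\label{eq:slack}
\frac J\lambda-Ls^2+C\lambda\ \ge\ \frac{|\mathbf e|^2}{2\lambda}+2X+\sum_l(|W_l|_F-s)^2 .
\end{equation}
We define $\T_F$ as the set of nets that satisfy (C1)--(C3) and $J\le\lambda(Ls^2+2\beta)$.

\medskip\noindent\emph{Step 3: the conditions hold strictly on $\T_F$.}
Take any sequence of nets in such sets with $\beta,\lambda\to0$. All terms on the right of \eqref{eq:slack} tend to zero. This gives (i), (iii) and strictness in (C3). Since $X\to0$, the inequalities in \eqref{eq:chain} are asymptotically tight. So $r$ is bounded as in \eqref{eq:ratios}, and $\mu_kg_k/g_{k-1}\to1$ uniformly in $k$.

The two lower bounds for the gains in \eqref{eq:gains} are comparable to each other, and their sum tends to one. Hence $G_k,G_k'\ge c$, and each gain is asymptotic to its lower bound. This has two consequences for chords $k-1$ and $k$.
\begin{itemize}
\item Before the fold, they are lossless from $\bar z_{l_{k-1}+2}$ to $\bar a_{l_k-1}$. For $k=1$ they are lossless from $\bar z_1$ onwards; in the acute case this uses tightness in \eqref{eq:acute}.
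\item After the fold, they are lossless from $\bar z_{l_k+1}$ to $\bar z_{l_k+2}$. For chord $k-1$ and $k<K$, this uses the second claim of Lemma~\ref{lem:straight}. For $k=K$ they are lossless up to the output.
\end{itemize}

Let $1\le k<K$. By Lemma~\ref{lem:lossless}, $M_{l_k+2}$ is within $o(1)$ of a matrix of rank one, and chords $k-1$ and $k$ enter it along its right singular line, up to $o(1)$. Chord $k+1$ is minus their sum and has comparable length, so it also passes $M_{l_k+2}$ losslessly.

Thus, for every $0\le k<K$, chords $k$ and $k+1$ are lossless from $\bar a_{l_k+1}$ to $\bar a_{l_{k+1}-1}$. By Lemma~\ref{lem:lossless} and (C1), their cosine is $1-o(1)$ throughout this stretch, so their sum is lossless as well. The same lemma shows that both cosines in each twist of (C2) tend to $\pm1$. Hence every twist tends to $-1$.

It follows that, for small enough $\beta$ and $\lambda_0$, all three conditions hold strictly on $\T_F$. So $\T_F$ is open and closed in the sublevel set.

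For (ii), note that $W_l=(s+o(1))M_l$ and $\rho=s+o(1)$. At a fold, Lemma~\ref{lem:fold}(b) gives $\delta_{l_k}=2\sqrt{G_kG_k'}+o(1)\ge c$. Let $l\ge2$ lie outside $F$, and let $k$ be the number of folds below it. Chord $k$ passes gate $l$ losslessly. Each of $M_l$ and $M_{l+1}$ is either lossless for this chord or part of a fold that acts on it. By Lemmas \ref{lem:lossless} and~\ref{lem:fold}(b), both $M_lM_l^T$ and $M_{l+1}^TM_{l+1}$ are within $o(1)$ of the projection onto $\bar z_l[k]$. Hence $\delta_l\to0$.

\medskip\noindent\emph{Step 4: every net in $\T_F$ oscillates.}
We continue with the same sequence. For $k<K$, let $S_k$ be the segment from $\bar a_{l_{k+1}-1}(o_k)$ to $\bar a_{l_{k+1}-1}(o_{k+2})$, and let $S_K=[y_{\min},y_{\max}]$. Identify $S_k$ affinely with $H_k$. By Step~3, its length is comparable to $g_k$, and the anchors lie within $o(g_k)$ of their model positions. Consecutive $g_k$ are comparable.

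Let $B_k$ be the part of the rescaled net that leads from the layer of $S_{k-1}$ to the layer of $S_k$. It is $1$-Lipschitz. We claim that
\begin{equation}\label{eq:shadow}
B_k(a+v)=T_k(a)+o(g_k)\qquad\text{for }a\in S_{k-1},\ v\perp S_{k-1},\ |v|\le g_{k-1}.
\end{equation}
By Lemma~\ref{lem:fold}(b), $|M_{l_k}v|=o(g_k)$. So it suffices to follow a point at a fraction $t$ of the way along one of the chords $k-1$ and $k$. Call this chord $x$, its image across the fold $y$, and its gain $G$.

Across the fold, the two parts of the chord become $tVD_1Ux$ and $(1-t)VD_2Ux$ for some gates $D_1,D_2$. By Lemma~\ref{lem:fold}(b), their components orthogonal to $y$ are $o(|x|)$, and their components along $y$ are at most $t(G+o(1))|x|$ and $(1-t)(G+o(1))|x|$. The latter components sum to $G|x|$. So the point arrives at fraction $t$ of $y$, up to $o(g_k)$.

The remaining layers of $B_k$ are $1$-Lipschitz and lossless for this chord. They send the point into two almost tangent balls centred at the ends of the chord, hence again to fraction $t$, up to $o(g_k)$. This proves \eqref{eq:shadow}. The same argument, started at $\bar z_1$, shows that the image of the input segment $[o_0,o_2]$ stays within $o(g_0)$ of $S_0$.

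Let $Q_k$ be the solid cylinder of radius $g_k$ around the middle half of $S_k$. An arc \emph{crosses} $Q_k$ if it lies in $Q_k$ and joins its two ends. By \eqref{eq:mix}, there is a constant $N$ such that $N$ or more folds map each quarter of $H_k$ onto the whole interval. An arc that crosses $Q_k$ splits into two arcs whose projections cover the second and third quarters of $S_k$. Apply \eqref{eq:shadow} $N'$ times, where $N\le N'\le2N$. The image of each of the two arcs stays within $o(g_{k+N'})$ of $S_{k+N'}$ and comes that close to both its ends. So each image contains an arc that crosses $Q_{k+N'}$.

The image of $[o_0,o_2]$ contains an arc that crosses $Q_0$. Iterating gives $2^{\lfloor K/N\rfloor}$ crossings of $Q_K$, which is (iv). We now fix $\beta$ and $\lambda_0$ small enough for Steps 3 and~4.

\medskip\noindent\emph{Step 5: a net deep inside $\T_F$.}
Take a minimiser $r$ of $\Pi$ and its vector $w$. Let $\tau(x)$ be $w\cdot(x-o_0)$ clipped to $H_0$. It is computed by
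\[
a_1=\sigma(w\cdot(x-o_0)),\qquad a_2=\sigma(1+r_0-a_1),\qquad z_3=1+r_0-a_2 .
\]
In layer $l_k$, implement $T_k$ by two neurons, each of whose incoming and outgoing weights has magnitude equal to the square root of the corresponding absolute slope. The two matrix norms then multiply to $\mu_k$. Use one neuron with weight $1$ in each remaining hidden layer, and end with $t\mapsto y_{\min}+Y't$. This net has $P=\Pi_*$ and fits the anchors. Its cosines in (C1) are $1$ and its twists are $-1$.

By \eqref{eq:mix}, there are numbers $\eta_i$, zero at the anchors and with $|\eta_i|\le Ce^{-cK}$, such that the value $z_3=\tau(x_i)+\eta_i\in H_0$ leads to the output $y_i$. Add $n$ fixed neurons to layer~$1$ whose activations on the data form an invertible matrix. Thresholds along a direction that separates the inputs will do. Add one neuron to layer~$2$ that takes the values $1+\eta_i$. Add its output to $z_3$, and subtract $1$ from the bias.

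By homogeneity, the added neurons can be rescaled so that all new weights are $O(e^{-cK/3})$. The resulting net interpolates all the data, satisfies (C1)--(C3), and has $P=(1+o(1))\Pi_*$ as $K\to\infty$. Rescale its layers to equal norms, which changes neither $f$ nor the cosines. Then $J=\lambda LP^{2/L}\le\lambda(Ls^2+\beta)$ for $K\ge K_0$. So $\T_F$ is a trap of height $\lambda\beta$.

Finally, $J$ attains its minimum on $\T_F$. The weights are bounded there. If a hidden neuron has pre-activations of one strict sign on the data, shift its bias until one of them vanishes; if the sign is positive, compensate in the next bias. This changes no chord and no training output. After doing so in every layer, from the bottom up, the biases are bounded too. A minimiser therefore exists. It lies in the interior of $\T_F$, so it is a local minimiser of $J$.
\end{proof}

\begin{corollary}
For every such dataset, all small $\lambda$, all large $L$ and all widths at least $n+1$, some sublevel set of $J$ has at least $1.4^L$ connected components that contain no global minimiser. No two of them are related by a permutation of neurons.
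\end{corollary}

\begin{proof}
Take $\varepsilon<c$ and $K=L/5+O(1)$. There are $\binom{L-2K-3}{K}=(27/4)^{L/5+o(L)}$ choices of $F$, and $(27/4)^{1/5}>1.46$. The traps share one level, and (ii) distinguishes them. By (iii), $J\ge\lambda(L+2K\log3-C)$ on each. A two-layer interpolant followed by identity layers, rescaled to equal norms, has $J\le\lambda(L+C)$.
\end{proof}

\section{Linearisation of Bias-Free Classifiers}\label{sec:class}

We now turn to the setting of the conjecture: no biases, no weight decay, and cross-entropy loss. We take two classes $y_i=\pm1$ and one logit, so that $\mathcal L=\sum_i\log(1+e^{-y_if(x_i)})$. Let $\gamma=\min_iy_if(x_i)$. For $\gamma>0$, let
\[
R(\theta)=|\theta|^2/\gamma^{2/L}
\]
be the squared norm after rescaling to unit margin. Minimising $R$ is maximising the normalised margin.

We use the following result of Lyu and Li \cite{lyu}. Let $\tilde\gamma=-\log(e^{\mathcal L}-1)\le\gamma$. Once $\mathcal L<\log2$, the quantity $\tilde R=|\theta|^2/\tilde\gamma^{2/L}$ is non-increasing along gradient flow (in the sense of Clarke), $\mathcal L\to0$, and $|\theta|$ increases to infinity.

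The linearisation now separates two lanes. Fix inputs with $f(x^-)<0<f(x^+)$, and let $\alpha_l$ be the unit vector along $a_l(x^-)$. For $l\ge2$ put
\[
\tilde W_l=W_l(I-\alpha_{l-1}\alpha_{l-1}^T),\qquad u_l=|W_l\alpha_{l-1}|,\qquad v_l=|\tilde W_l|_F,
\]
so that $u_l^2+v_l^2=|W_l|_F^2$.

\begin{lemma}\label{lem:lanes}
There are gates $D_l$ such that the vectors $\xi_1=a_1(x^+)$, $\zeta_l=\tilde W_l\xi_{l-1}$ and $\xi_l=D_l\zeta_l$ depend continuously on $\theta$ and satisfy $\zeta_l=\tilde W_la_{l-1}(x^+)$ and $\zeta_L\ge f(x^+)$.
\end{lemma}

\begin{proof}
The component of $a_l(x^+)$ orthogonal to $\alpha_l$ is $a_l(x^+)-s_la_l(x^-)$. Here $s_l\ge0$, since activations are non-negative. Define $\zeta_l=z_l(x^+)-s_{l-1}z_l(x^-)$ and $\xi_l=a_l(x^+)-s_{l-1}a_l(x^-)$. Then $\xi_l=D_l\zeta_l$ by \eqref{eq:gate} and homogeneity. Since $\tilde W_{l+1}$ annihilates $a_l(x^-)$, we get $\tilde W_{l+1}\xi_l=\zeta_{l+1}$. Finally, $\zeta_L=f(x^+)-s_{L-1}f(x^-)$.
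\end{proof}

We call non-zero inputs \emph{orthogonally separable} if $y_iy_j\,x_i\cdot x_j\ge0$ for all $i,j$. This slightly weakens the condition under which Phuong and Lampert \cite{phuong} determined the limit of two-layer training.

\begin{theorem}\label{thm:class}
Let the data be orthogonally separable, with both classes present and the positive inputs not all on one ray. There are $\beta>0$ and $h\in\mathbb N$ with the following property. Let all hidden widths be at least $3$, and let $K$ be even with $h\le K\le L/(6h)$. Choose any layers $F=\{l_1,\dots,l_K\}$ with
\begin{equation}\label{eq:windows}
-\tfrac13\ \le\ Kl_k/L-k+\tfrac12\min(k,K-k)\ \le\ -\tfrac16 .
\end{equation}
Then $R$ has a trap of height $\beta$ on which $\delta_l\ge\frac13$ for all $l\in F$. From a non-empty open set of initialisations, gradient flow drives $\mathcal L$ to zero and never leaves this trap.
\end{theorem}

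\begin{proof}
By \eqref{eq:windows}, $F$ lies in $[h,L-h]$, its elements are at least $2h$ apart, and
\begin{equation}\label{eq:sum}
\sum_k4^{Kl_k/L-k}\le3 .
\end{equation}
Let $\mathcal N$ be the set of negative inputs. The positive inputs span a pointed cone. Let $\mathcal A$ consist of those on one extreme ray, and $\mathcal B$ of the rest. Choose $w_0$ with $w_0\cdot x>0$ on $\mathcal A$ and $w_0\cdot x\le0$ on $\mathcal B$.

Let the unit vector $w_-$ maximise $c_N=\min_{\mathcal N}w_-\cdot x$. Let the unit vector $w_+$ maximise $\log c_A+\log c_B$, where $c_A$ and $c_B$ are the minima of $w_+\cdot x$ on $\mathcal A$ and $\mathcal B$. All three minima are positive, as the sum of a class shows. The optimality conditions provide independent random inputs $x^N\in\mathcal N$, $x^A\in\mathcal A$, $x^B\in\mathcal B$ with
\[
w_-=\Ex\,x^N/c_N,\qquad w_+=\tfrac12\Ex\,(x^A/c_A+x^B/c_B).
\]
Define $u,v>0$ by $u^L=1/c_N$ and $v^L=2^K/\sqrt{c_Ac_B}$. Both tend to $1$ as $h\to\infty$.

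For each triple of positive probability, apply Lemma~\ref{lem:lanes} with $x^-=x^N$ to $x^A$ and to $x^B$. This gives two non-zero vectors that travel through the same matrices $\tilde W_l$. Let $\T$ be the set of nets with $\gamma>0$ and $R\le L(u^2+v^2)+2\beta$ in which every layer of $F$ folds every such pair.

\medskip\noindent\emph{Lower bound.}
Normalise $\gamma=1$, and put
\[
u_1=\Ex|a_1(x^N)|/c_N,\qquad v_1=\tfrac12\Ex\big(|a_1(x^A)|/c_A+|a_1(x^B)|/c_B\big).
\]
We have $|a_1(x_i)|=\langle W_1,\hat a_1(x_i)x_i^T\rangle$. The inner product of two such rank-one matrices is at most $x_i\cdot x_j$ within a class, and at most $0$ across classes. So $tu_1+t'v_1\le|W_1|_F\sqrt{t^2+t'^2}$ for all $t,t'\ge0$. Hence $u_1^2+v_1^2\le|W_1|_F^2$.

For each triple, define $X$ and $X'$ by
\[
|f(x^N)|=e^{-X}|a_1(x^N)|\prod_{l\ge2}u_l,\qquad
\sqrt{\zeta_L^A\zeta_L^B}=e^{-X'}2^{-K}\sqrt{|a_1(x^A)||a_1(x^B)|}\prod_{l\ge2}v_l .
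\]
Here $X$ is the sum of the logarithmic losses of length of $x^N$ at the ReLUs of layers $2,\dots,L-1$. The quantity $X'$ is the sum of a term $-\log(2\sqrt{GG'})$ for each fold, and of the mean logarithmic losses of the pair at the gates and unit matrices $\tilde W_l/v_l$ outside the folds. On $\T$ all these terms are non-negative, by Lemma~\ref{lem:fold}(a).

Both left-hand sides are at least $1$. Jensen's inequality therefore gives $\Ex\sum_l\log(u_l/u)\ge\Ex X$ and $\Ex\sum_l\log(v_l/v)\ge\Ex X'$. By \eqref{eq:elem},
\[
R-L(u^2+v^2)\ \ge\ \Ex\Big[2u^2X+2v^2X'+\sum_l\big((u_l-u)^2+(v_l-v)^2\big)\Big].
\]

Let $\beta\to0$ and $h\to\infty$. For each triple, all passages outside the folds become lossless, and $G,G'\to\frac12$ at every fold. By Lemma~\ref{lem:lossless}, the twists tend to $-1$. So $\T$ is open and closed in its sublevel set.

At $l\in F$, take the vectors $p,q$ of Lemma~\ref{lem:fold}(b). Then $p\cdot q\to0$. Also $q\perp\alpha_l$, because $q$ lies in the row space of $\tilde W_{l+1}$. Since $X\to0$, we have $W_l\alpha_{l-1}=\alpha_l+o(1)$. Hence
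\[
|W_{l+1}q|\to1,\qquad |W_l^Tq|^2=|\tilde W_l^Tq|^2+(q\cdot W_l\alpha_{l-1})^2\to0 .
\]
As $\rho^2\to2$, this gives $\delta_l\ge\frac12-o(1)$. Fix $\beta$ so that openness and $\delta_l\ge\frac13$ hold for all large $h$.

\medskip\noindent\emph{A net inside $\T$.}
Put $\vartheta=\sqrt{c_A/c_B}$, $\mu=\vartheta^{1/K}$ and $t_k=h\mu^{1-k}$. From layer~$2$ onwards, the net carries two numbers, initially
\[
\mathsf u=\sigma(w_-\cdot x)/c_N+\sigma(w_0\cdot x)/h,\qquad \mathsf v=\sigma(w_+\cdot x)/\sqrt{c_Ac_B}.
\]
Scale $w_0$ so that $w_0\cdot x=\mathsf v$ on $\mathcal A$. Then:
\begin{itemize}
\item on $\mathcal N$, $\mathsf u\ge1$ and $\mathsf v=0$;
\item on $\mathcal A$, $\mathsf v\ge\vartheta$ and $\mathsf v/\mathsf u=t_1$;
\item on $\mathcal B$, $\mathsf v\ge1/\vartheta$ and $\mathsf u=0$.
\end{itemize}
Fold $k$ leaves $\mathsf u$ unchanged and replaces $\mathsf v$ by
\[
\mu^{-1}\sigma(t_k\mathsf u-\mathsf v)+\mu\,\sigma(\mathsf v-t_k\mathsf u).
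\]
It sends the ratio $\mathsf v/\mathsf u=0$ to $t_{k+1}$ and the ratio $t_k$ to $0$, and it multiplies $\mathsf v$ by $\mu$ on $\mathcal B$. Since $K$ is even, the output $f=\mathsf v-\mathsf u$ has margin at least $1-\vartheta/h$.

We next choose the scales. Let $\phi_l$ equal $0$ at $l=1$ and $l=L$, equal $h^{1/3}$ on $[h-1,L-h+1]$, and be linear in between. Layer $l$ stores $u^{l-L}\mathsf u$. If $l\notin F$, it also stores $\Lambda_l\mathsf v$, where
\[
\Lambda_l=v^{l-L}\,2^{K-|F\cap[1,l]|}\,e^{-\phi_l}.
\]
If $l\in F$, it instead stores the two ReLUs of the fold, each multiplied by $v\Lambda_{l-1}/\sqrt2$. Layer~$1$ is special, and has the rows $uw_-$, $vw_+$ and $h^{-1/2}w_0$.

The weights along the first lane have magnitude $u$. Those along the second lane are $ve^{\phi_{l-1}-\phi_l}$ away from the folds, $\pm v/\sqrt2$ into a fold, and $\mu^{\pm1}v/\sqrt2$ out of it. The excess of $|\theta|^2$ over $L(u^2+v^2)$ has four parts:
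\begin{itemize}
\item $O(h^{-1/3})$ from the two ramps of $\phi$, whose first-order terms cancel;
\item $O(1/K)$ from the factors $\mu^{\pm1}$;
\item $O(1/h)$ from the third neuron of layer~$1$;
\item $\sum_k\big(vt_k\Lambda_{l_k-1}/u^{l_k-1-L}\big)^2=O(h^2e^{-2h^{1/3}})$ from the weights that feed $\mathsf u$ into the folds, by \eqref{eq:sum}.
\end{itemize}
Rescaling to unit margin adds $O(1/h)$. So $R\le L(u^2+v^2)+\beta$ for large $h$.

It remains to check the twist at $l\in F$. Let $j\in\{l-2,l\}$. The last estimate shows that $\alpha_j$ is within $o(1)$ of the $\mathsf u$-axis. So the component of $a_j(x^+)$ orthogonal to $\alpha_j$ has a relatively negligible $\mathsf u$-coordinate. It has only one other non-zero coordinate. For $j=l$, this is because $\mathcal A$ and $\mathcal N$ never activate the second fold neuron, while $\mathcal B$ activates nothing else. Hence $\xi_{l-1}$ and $\zeta_{l+1}$ point along the $\mathsf v$-axis, up to $o(1)$. Their sign is positive for $\mathcal B$. For $\mathcal A$ it is positive exactly when $\mathcal A$ has the non-zero ratio, so it changes at each fold. The twists therefore tend to $-1$, and this net $\theta_0$ lies in $\T$.

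\medskip\noindent\emph{The flow.}
We have $\tilde R(t\theta_0)\to R(\theta_0)$ as $t\to\infty$. So a large multiple of $\theta_0$ has a neighbourhood inside $\T$ on which $\mathcal L<\log2$ and $\tilde R<L(u^2+v^2)+2\beta$. Since $R\le\tilde R$ and $\tilde R$ does not increase, a flow started there stays in $\T$.
\end{proof}

The conjecture of \cite{basu} is written as $\dot\Delta_l\to0$. Derivatives can vanish merely because training slows down, so we measure $\dot\Delta_l$ against the rate at which the layers grow. By \cite{du}, this rate is $\frac d{dt}|W_l|_F^2=\frac d{dt}\rho^2$ for every $l$. In this form the conjecture is false.

\begin{corollary}
For data as in Theorem~\ref{thm:class} there is a constant $C$ with the following property. At every large depth, there is an open set of initialisations for which every $C$ consecutive hidden layers, including the top $C$, contain a layer $l$ with
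\[
\limsup_{t\to\infty}\ |\dot\Delta_l|_2\Big/\tfrac d{dt}|W_l|_F^2\ \ge\ \tfrac13 .
\]
\end{corollary}

\begin{proof}
Take $K$ as large as allowed. By \eqref{eq:windows}, the gaps of $F$, including those at the two ends, are at most $2L/K$. If the limit superior were below $\frac13$ for some $l\in F$, then integration and $\rho\to\infty$ would give $\limsup\delta_l<\frac13$.
\end{proof}

A quantitative form of the conjecture does hold, for all data. The argument adapts Jacot's bottleneck theorem \cite{jacot}, with the two lanes in place of his assumption on the rank of the Jacobian.

\begin{theorem}\label{thm:budget}
Let $|x_i|\le1$, with both classes present. Every bias-free net with $|W_l|_F^2=2$ for all $l$ and margin $\gamma>0$ satisfies
\[
\sum_{l=2}^{L-2}\delta_l^2\le47\log(2/\gamma).
\]
\end{theorem}

\begin{proof}
Fix one input $x^\pm$ from each class. Let $\chi_l$ be the component of $a_l(x^+)$ orthogonal to $\alpha_l$, which is non-zero by Lemma~\ref{lem:lanes}. For $2\le l<L$,
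\[
A_l:=\frac{|a_l(x^-)|}{|a_{l-1}(x^-)|}=\alpha_l^TW_l\alpha_{l-1},\qquad
B_l:=\frac{|\chi_l|}{|\chi_{l-1}|}=(D_l\hat\chi_l)^TW_l\hat\chi_{l-1}.
\]
Since $|\hat\chi_l-D_l\hat\chi_l|^2\le1-|D_l\hat\chi_l|^2$, expanding the square gives
\[
|W_l-\alpha_l\alpha_{l-1}^T-D_l\hat\chi_l\hat\chi_{l-1}^T|_F^2+|\hat\chi_l-D_l\hat\chi_l|^2\le4-2A_l-2B_l\le-2\log(A_lB_l).
\]
Let $O_l=\alpha_l\alpha_{l-1}^T+\hat\chi_l\hat\chi_{l-1}^T$ and $\epsilon_l=|W_l-O_l|_F$. Then $\epsilon_l^2\le-4\log(A_lB_l)$.

Both $|a_l(x^-)|$ and $|\chi_l|$ are at most $\sqrt2$ for $l=1$, and at least $\gamma/\sqrt2$ for $l=L-1$. Hence $\sum_l\epsilon_l^2\le8\log(2/\gamma)$. Finally, $O_{l+1}^TO_{l+1}=O_lO_l^T$, so $2\delta_l\le(1+\sqrt2)(\epsilon_l+\epsilon_{l+1})$. Square and sum.
\end{proof}

In this normalisation the maximum margin does not decay with depth, since $\sigma(f)$ and $\sigma(-f)$ can be passed through $2\times2$ identity matrices. So global maximisers are nearly balanced in all but boundedly many layers. The nets of Theorem~\ref{thm:class}, rescaled to equal layer norms, have $\log(2/\gamma)=O(K)$ and $\sum_l\delta_l^2\ge K/9$. The bound is therefore sharp up to a constant factor, from bounded $K$ to $K$ proportional to $L$.

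\section{Discussion and Conclusion}\label{sec:concl}

The resemblance of deep ReLU nets to LNNs follows from near-optimality of the norm, but it does not follow from local optimality or from long training. On every dataset covered by Theorem~\ref{thm:main}, weight decay can hold folds in place at prescribed layers. Three samples keep the folds there, and the resulting chaotic map can fit all the other samples at almost no cost. Extra width, which removes the spurious valleys of two-layer nets, does not remove these.

Our results concern the existence and stability of these valleys. A Gaussian initialisation lands in them with positive probability, but we give no useful lower bound on that probability, and the required depth depends on the data. It remains to determine how many folds a typical initialisation leaves behind, and how much gradient noise is needed to cross a barrier of height $\lambda\beta$.

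\begin{thebibliography}{99}\small
\bibitem{arora} S.~Arora, N.~Cohen and E.~Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
\bibitem{bantzis} I.~Bantzis, J.~B.~Simon and A.~Jacot. Saddle-to-saddle dynamics in deep ReLU networks: low-rank bias in the first saddle escape. arXiv:2505.21722.
\bibitem{basu} S.~Basu, K.~Mukherjee and S.~Vasudevan. Layer dynamics of linearised neural nets. arXiv:1904.10689.
\bibitem{boursier} E.~Boursier, M.~Bowditch, M.~Englert and R.~Lazi\'c. Favorability of loss landscape with regularization requires both large overparametrization and initialization. TMLR, 2026. arXiv:2505.22578.
\bibitem{chatz} V.~Chatziafratis, S.~G.~Nagarajan, I.~Panageas and X.~Wang. Depth-width trade-offs for ReLU networks via Sharkovsky's theorem. ICLR, 2020.
\bibitem{du} S.~S.~Du, W.~Hu and J.~D.~Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
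\bibitem{haeffele} B.~D.~Haeffele and R.~Vidal. Global optimality in neural network training. CVPR, 2017.
\bibitem{jacot} A.~Jacot. Bottleneck structure in learned features: low-dimension vs regularity tradeoff. NeurIPS, 2023. arXiv:2305.19008.
\bibitem{jacot22} A.~Jacot, E.~Golikov, C.~Hongler and F.~Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. NeurIPS, 2022.
\bibitem{kim} S.~Kim, A.~Mishkin and M.~Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. ICLR, 2025.
\bibitem{lyu} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020. arXiv:1906.05890.
\bibitem{mather} J.~N.~Mather. Variational construction of connecting orbits. Annales de l'Institut Fourier 43, 1993.
\bibitem{nguyen} Q.~Nguyen. On connected sublevel sets in deep learning. ICML, 2019.
\bibitem{phuong} M.~Phuong and C.~H.~Lampert. The inductive bias of ReLU networks on orthogonally separable data. ICLR, 2021.
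\bibitem{piantadosi} S.~T.~Piantadosi. One parameter is always enough. AIP Advances 8, 2018.
\bibitem{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. COLT, 2016.
\bibitem{timor} N.~Timor, G.~Vardi and O.~Shamir. Implicit regularization towards rank minimization in ReLU networks. ALT, 2023.
\bibitem{vardi} G.~Vardi, O.~Shamir and N.~Srebro. On margin maximization in linear and ReLU networks. NeurIPS, 2022. arXiv:2110.02732.
\bibitem{venturi} L.~Venturi, A.~S.~Bandeira and J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. JMLR 20, 2019.
\end{thebibliography}

\end{document}
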